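# Lower Bounds for Black-Box Subspace Search Methods in Quadratic Programming with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei's subspace search method splits a box constrained convex quadratic program into independent block subproblems and solves them exactly. We bound what any improvement of this scheme can achieve when the Hessian is accessed only through such solutions and their products with the Hessian. The method may be randomized, may choose new blocks, linear terms and boxes in every round, and may process the exact answers in any way. Suppose that no block holds more than half of the variables, and that the dimension exceeds a polynomial in the number of rounds, the number of blocks and the condition number bound $\kappa\ge2$. Then, in the worst case, a round is worth at most three conjugate gradient steps. For $t$ equal blocks and unconstrained subproblems, three can be replaced by $(t+1)/(t-1)$, which is sharp as $t\to\infty$. For equal blocks, the resulting bound of $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds also holds under Wei's splitting condition.

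*Key words:* Subspace search method, Quadratic programming, Oracle complexity, Wishart matrix

## 1. Introduction

We study how many rounds of block minimization are needed for the problem

$$\min f(x)=\tfrac12x^THx+b^Tx\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n: l\le x\le u\},\tag{1.1}$$

where $H$ is symmetric, $I\preceq H\preceq\kappa I$, $\kappa\ge2$ and $0\in\Omega$. The solution is denoted by $x^*$.

Wei [16] divides the variables into $t$ equal blocks and minimizes $f$ exactly over each block, all blocks being treated at the same time. Convergence follows from the condition

$$H_1-H_2\succ0,\tag{1.2}$$

where $H_1$ is the block diagonal part of $H$ and $H_2=H-H_1$. No rate is given, and the reported iteration counts change little with the block size. One may hope to do much better with large blocks, adaptive partitions and acceleration. The natural benchmark is the conjugate gradient method. If $x^*$ is the unconstrained minimizer, then $k$ products with $H$ give

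$$f(x^k)-f(x^*)\le4\rho^k\,(f(0)-f(x^*)),\qquad \rho=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.\tag{1.3}$$

For methods that use only products with $H$, the optimality of Krylov methods goes back to Nemirovsky [13] in the deterministic case. Lower bounds for randomized methods are given in [14, 4, 9], and a reduction to block Krylov methods in [6]. Lower bounds for distributed and block coordinate methods [1, 5, 12] fix the decomposition in advance and restrict the iterates by a span condition.

These results do not cover exact solves on blocks that the method chooses. Such a solve depends on a whole submatrix, whose order may be $n/2$, and a few products can only approximate it. The freedom to choose also matters on particular matrices: random blocks can be arbitrarily faster than a fixed partition [15], and solves on random subspaces can outperform methods based on products [10].

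In this paper we show that the worst-case gain is only a small constant. Consider any randomized method that makes $k$ rounds in the black-box model of Section 2, with at most $t$ blocks of size at most $\theta n$. If $n$ exceeds a polynomial in $k,t,\kappa,1/(1-\theta)$, then there is a problem on which its output $x$ satisfies

$$f(x)-f(x^*)\ge\tfrac12\rho^{\gamma k+1}(f(0)-f(x^*))\tag{1.4}$$

with probability at least $0.99$, where $\gamma=1+1/(1-\theta)$. If the blocks are equal and each round consists either of unconstrained solves or of products, then $\gamma=(t+1)/(t-1)$. With larger absolute constants $\gamma$ we obtain examples that satisfy (1.2).

The main observation is that an exact solve reveals a single product with $H$ and multiplies the conditional density of $H$ by a determinant. For a Wishart matrix this determinant fluctuates too little to help the method. The conditioning of Wishart matrices on products is taken from Braverman et al. [4], and their conjugate gradient rate was determined in [8]. The determinant arises as in the Kac–Rice formula [2].

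Section 2 sets up the class of methods and the example. Section 3 proves the lower bounds.

## 2. Derivation of the Model and the Example

In terms of the displacement $y$ from the current point $\bar x$, the $i$-th subproblem of [16] is

$$\min\ \tfrac12y^TH_{ii}y+c_i^Ty\quad\text{s.t.}\quad y\in Y_i,\tag{2.1}$$

where $c=H\bar x+b$ and $Y_i=[l_i-\bar x_i,\,u_i-\bar x_i]$. Let $y_i\in R^n$ be its solution, extended by zeros. The next gradient is $c+\sum_iHy_i$. We keep these operations and leave every other choice free.

**Algorithm B:**

Let $t\ge2$, $0<\theta<1$ and $k\ge1$ be given. The data $b,l,u,\kappa$ are known, but $H$ is not. Perform $k$ rounds of the following steps, and then output a point $x\in R^n$.

(i) Choose a partition of the variables into at most $t$ blocks of sizes $n_i\le\theta n$, a vector $c$, and nonempty closed boxes $Y_i$, whose bounds may be infinite or may coincide.

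(ii) For every block, receive the exact solution $y_i$ of (2.1) and the vector $Hy_i$.

The choices and the output may be arbitrary Borel functions of the earlier answers and a random seed.

Boxes consisting of one point give ordinary products with $H$. We call the method *linear* if it uses $t$ equal blocks, so that $\theta=1/t$, and if in each round either all $Y_i$ are whole spaces or all are single points. Conjugate gradients, with or without block Jacobi preconditioning, are linear methods. Algorithm B also includes the method of [16], line searches, minimization over the span of all earlier block directions, and random or greedy repartitioning.

For the example, let $\Omega=[-1,1]^n$ and $\|b\|=1$. Then $x^*=-H^{-1}b$ and $2(f(x)-f(x^*))=\|x-x^*\|_H^2$ whenever $H\succeq I$. For a small $\delta>0$ to be chosen later, put

$$H=X^TX,\qquad N=\lceil(1+\delta)^2n/\rho\rceil,\tag{2.2}$$

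where $X$ is an $N\times n$ standard Gaussian matrix. The density of $H$ is proportional to

$$w(H)=(\det H)^{(N-n-1)/2}e^{-\operatorname{tr}H/2}.$$

We shall rescale $H$ at the end, and until then $x^*$ means $-H^{-1}b$. A known scale factor changes neither the information available nor the relative error. A method defined only for $I\preceq H\preceq\kappa I$ is extended arbitrarily to other answers.

It is convenient to reveal one subproblem at a time, in a more general form. A *probe* consists of matrices $E$ and $C\succeq0$ with $C+E^TE\succ0$, a vector $c$ and a box $Y$. Its answer is $(z,Hy)$, where

$$z=\arg\min_{z\in Y}\ \tfrac12z^T(C+E^THE)z+c^Tz,\qquad y=Ez.\tag{2.3}$$

A round consists of at most $t$ probes.

Fix the random seed and a history of probes and answers. Let $V$ be the span of the vectors $y$ obtained so far, let $v=\dim V$, and let $P$ be the orthogonal projection onto $V^\perp$. The optimality conditions for (2.3) involve $H$ only through $Hy$. Hence the matrices consistent with the history form the set $\mathcal A$ of positive definite matrices with the observed action on $V$. This set is convex and open in its affine hull.

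If the columns of $\hat V$ are an orthonormal basis of $V$, then every $H\in\mathcal A$ has the form

$$H=K+S,\qquad K=H\hat V(\hat V^TH\hat V)^{-1}\hat V^TH.\tag{2.4}$$

Here $K\succeq0$ is known, $SV=0$, and $S$ ranges over the positive definite operators on $V^\perp$. Let $\mu$ be the probability measure on $\mathcal A$ with density proportional to $w$. We have $\det H=\det(\hat V^TH\hat V)\det(S|_{V^\perp})$ and $\operatorname{tr}H=\operatorname{tr}K+\operatorname{tr}S$. Therefore, under $\mu$,

$$S=G^TG,\qquad G:V^\perp\to R^{N-v}\ \text{standard Gaussian}.\tag{2.5}$$

Progress is measured by $e(V)=\min_{x\in V}\|x-x^*\|_H^2$. The minimizer $x_V$ and the residual $r=Hx_V+b\in V^\perp$ are determined by the history. For $x\in V$ and $y\in V^\perp$,

$$\|x_V+x+y-x^*\|_H^2=e(V)+2r^Ty+\|x+y\|_H^2,$$

and the minimum of the last term over $x\in V$ is $y^TSy$. Thus, for every subspace $W$,

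$$e(V)-e(V+W)=\max_{0\ne y\in PW}\frac{(r^Ty)^2}{y^TSy},\qquad e(V)=r^TS^{-1}r.\tag{2.6}$$

An empty maximum is zero, and the second formula is the case $W=R^n$ of the first.

## 3. Lower Bound Results

We first compare the true conditional law of $H$ with $\mu$, and then bound the progress of a round under $\mu$.

Histories contain at most $q=kt$ probes, and we assume $n\ge4qt/\delta^2$. The symbol $O(\cdot)$ hides factors bounded by a fixed polynomial in $t,\kappa,1/(1-\theta)$, independent of $k$ and $n$. The number $\delta$ is smaller than the reciprocal of a sufficiently large polynomial of this kind. Note that $\rho>0.029$ and

$$\frac nN=\rho+O(\delta),\qquad\frac n{N-n-1}\le\frac\rho{1-\rho}\le\frac{\sqrt\kappa}4.\tag{3.1}$$

We use the following result [7, Theorem II.13]. If $Z$ is an $a\times m$ standard Gaussian matrix and $h>0$, then with probability at least $1-2e^{-h^2/2}$,

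$$\big|\,\|Z\xi\|-\sqrt a\,\big|\le\sqrt m+h\quad\text{for all unit vectors }\xi.\tag{3.2}$$

In particular, if $a\le N$ and $m\le\delta^2n$, then with probability at least $1-2e^{-\delta^2n/2}$,

$$\|Z^TZ-aI\|\le8\delta N.\tag{3.3}$$

**Lemma 3.1.** *For almost every history, the conditional law $\pi$ of $H$ has a density on $\mathcal A$ proportional to $w(H)\prod_jD_j(H)$. There is one factor for each probe. The factor $D_j$ is either $1$ or a principal minor of $C_j+E_j^THE_j$, and its choice is determined by the history.*

*Proof.* We use induction and consider one further probe. Fix a face of $Y$, with set of free variables $F$. Let $\zeta(H)$ minimize the objective of (2.3) over the affine hull of that face, and put $y=E\zeta$. By the optimality conditions, the event that $z$ lies in the relative interior of the face depends only on $(\zeta,Hy)$, and on this event $z=\zeta$. There are finitely many faces, and $z$ determines its face. It therefore suffices to condition on $(\zeta,Hy)$.

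The map $\zeta$ is smooth on $\mathcal A$ and is determined by

$$\big((C+E^THE)\zeta+c\big)_F=0.\tag{3.4}$$

If $y\in V$ for some $H\in\mathcal A$, then the same $\zeta$ solves (3.4) throughout $\mathcal A$. Nothing is learned, and the new factor is $1$.

Otherwise $y\notin V$ throughout $\mathcal A$. Put $M=(C+E^THE)_{FF}$, and let $E_F$ consist of the columns of $E$ indexed by $F$. The directions in $\mathcal A$ are the symmetric matrices $\Delta$ with $\Delta V=0$. Differentiating (3.4) gives

$$d\zeta_F=-M^{-1}L_y\Delta,\qquad L_y\Delta=E_F^T\Delta y.$$

The vectors $\Delta y$ fill $V^\perp$. So the range of $L_y$ is $U=U_0^\perp$, where $U_0=\{a:E_Fa\in V\}$. The action of $M$ on $U_0$ does not depend on $H\in\mathcal A$. Hence $U'=M^{-1}U=(MU_0)^\perp$ is a fixed subspace, and $\zeta_F$ is a submersion of $\mathcal A$ into a fixed translate of $U'$.

The orthogonal projection from $U'$ to $U$ is a fixed isomorphism. Its composition with $M^{-1}:U\to U'$ is the compression of $M^{-1}$ to $U$. This has determinant $\det M_0/\det M$, where $M_0$ is the constant compression of $M$ to $U_0$. The Jacobian of the submersion therefore has the form $J(y)/\det M$, with $J(y)>0$.

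By (3.4), the level sets of $\zeta$ are affine sections of $\mathcal A$, and $y$ is constant on each. By the coarea formula [11, 3.2.12], the conditional density on a level set is proportional to the old density divided by the Jacobian. It is thus proportional to the old density times $\det M$. This also holds if $U=\{0\}$, when $\zeta$ and $M$ are constant.

Finally, $Hy$ is a linear function of $H$ on a level set. Conditioning on it just restricts the density to the new set $\mathcal A$. ∎

**Lemma 3.2.** *For almost every history and every Borel set $B\subset\mathcal A$,*

$$\pi(B)\le e^{q^2\sqrt\kappa/2}\,\mu(B)^{1/2}.\tag{3.5}$$

*Proof.* Expectations and norms are taken under $\mu$. For a positive random variable $D$, write $\operatorname{gm}(D)=\exp\mathbb E\ln D$. Let $\psi=\Gamma'/\Gamma$. Since $\psi'(x)\le1/(x-1)$ for $x>1$, Taylor's formula gives, for $m>2$ and $s\ge1$,

$$\ln\frac{\|\chi_m^2\|_s}{\operatorname{gm}(\chi_m^2)}=\frac{\ln\Gamma(m/2+s)-\ln\Gamma(m/2)}s-\psi(m/2)\le\frac s{m-2}.$$

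The Gram determinant of at most $n-v$ independent standard Gaussian vectors in $R^{N-v}$ is a product of at most $n$ independent chi-square variables. Each has at least $N-n+1$ degrees of freedom. By (3.1), such a determinant satisfies

$$\|D\|_s\le e^{s\sqrt\kappa/4}\operatorname{gm}(D).\tag{3.6}$$

Inequality (3.6) is preserved by positive linear combinations. Indeed, the norm is subadditive. The function $\operatorname{gm}$ is superadditive, as one sees by adding the inequality $\operatorname{gm}(D)/\operatorname{gm}(D+D')\le\mathbb E[D/(D+D')]$ to its counterpart for $D'$.

By (2.4) and (2.5), each minor in Lemma 3.1 has the form $\det(C'+E'^TG^TGE')$, with known $C'\succeq0$ and $E'$. A congruence diagonalizes the two semidefinite matrices $C'$ and $E'^TE'$ simultaneously. After this change, the columns of $GE'$ are multiples of independent standard Gaussian vectors, and at most $n-v$ of them are nonzero. Expanding in the diagonal entries of $C'$ expresses the minor as a nonnegative combination of the Gram determinants above. Thus every $D_j$ satisfies (3.6).

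For $D=\prod_jD_j$, the inequalities of Hölder and Jensen now give

$$\|D\|_2\le\prod_j\|D_j\|_{2q}\le e^{q^2\sqrt\kappa/2}\operatorname{gm}(D)\le e^{q^2\sqrt\kappa/2}\,\mathbb ED.$$

Since $\pi(B)=\mathbb E[D1_B]/\mathbb ED$, the Cauchy–Schwarz inequality proves (3.5). ∎

Define

$$\phi(\theta)=\frac{\rho(1-\theta)}{1-\rho\theta}.$$

We have $1/\phi(\theta)=1+(\rho^{-1}-1)/(1-\theta)$, so Bernoulli's inequality gives

$$\phi(\theta)\ge\rho^{1/(1-\theta)}.\tag{3.7}$$

In the next two lemmas the history is fixed. Their conclusions are trivial if $r=0$, so we assume $r\ne0$ in the proofs.

**Lemma 3.3.** *Suppose that $0\le\theta'\le\theta$ and that $W$ is a fixed subspace of dimension at most $\theta'n+t$. Then, outside a set of $\mu$-measure $4e^{-\delta^2n/2}$,*

$$e(V+W)\ge(\phi(\theta')-O(\delta))\,e(V).$$

*Proof.* If $Z$ is an $a\times m$ standard Gaussian matrix, $a\ge m$, and $\xi$ is a unit vector, then $1/\xi^T(Z^TZ)^{-1}\xi$ has the law $\chi^2_{a-m+1}$. Indeed, after a rotation it is the squared distance from one column to the span of the others. Hence (2.6) and (3.3) give

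$$e(V)=\frac{\|r\|^2}{\chi^2_{N-n+1}}=\frac{\|r\|^2}{N(1-\rho+O(\delta))}.\tag{3.8}$$

Apply the same fact to the restriction of $G$ to $PW$, which has dimension $m\le\theta'n+t$. This gives

$$e(V)-e(V+W)\le\frac{\|r\|^2}{\chi^2_{N-v-m+1}}\le\frac{\|r\|^2}{N(1-\rho\theta'-O(\delta))}.$$

The lemma follows from $1-(1-\rho)/(1-\rho\theta')=\phi(\theta')$. ∎

The blocks of a round span all of $R^n$, so Lemma 3.3 cannot be applied to their sum. We use instead the fact that each subproblem sees only its own diagonal block.

**Lemma 3.4.** *Suppose that a round of Algorithm B enlarges $V$ to $V'$. Then, outside a set of $\mu$-measure $7te^{-\delta^2n/2}$,*

$$e(V')\ge(\sigma-O(\delta))\,e(V),\qquad\sigma=\rho\,\phi(\theta).$$

*For a linear method the same holds with $\sigma=\phi(1/t)^2/\rho$.*

*Proof.* Let $W_i$ be the coordinate subspace of block $i$, and put

$$T_i=W_i\cap\big(V+HV+\operatorname{span}\{b,c\}\big)^\perp.$$

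These subspaces of $V^\perp$ are known and mutually orthogonal, and $n_i-2v-2\le\dim T_i\le n_i$. Let $T_0$ be the orthogonal complement of their sum in $V^\perp$. Then $r\in T_0$ and $\dim T_0\le t(2v+2)\le\delta^2n$.

Since $PW_i\subset T_0\oplus T_i$, we may write

$$Py_i=\xi_i+\eta_i,\qquad\xi_i\in T_0,\quad\eta_i\in T_i.$$

Decompose $G\eta_i=g_i+h_i$, where $g_i\in GT_0$ and $h_i\perp GT_0$. Let $\Pi_i$ be the orthogonal projection onto $GT_i$, let $B_i$ be its compression to $GT_0$, and put $p_i=\rho n_i/n$. We claim that, outside the exceptional set, (3.8) holds together with

$$\|G\xi\|^2\ge(1-O(\delta))N\|\xi\|^2\quad\text{for all }\xi\in T_0,\tag{3.9}$$

$$\|B_i-p_iI\|=O(\delta)\quad\text{for all }i,\tag{3.10}$$

$$\Big\|\sum_i\alpha_ih_i\Big\|^2\ge(1-O(\delta))\sum_i\alpha_i^2\|h_i\|^2\quad\text{for all real }\alpha_i.\tag{3.11}$$

Inequality (3.9) is a case of (3.3). For (3.10), the subspaces $GT_0$ and $GT_i$ are independent and uniformly distributed. So the eigenvalues of $B_i$ are distributed as those of $(Z^TZ)^{-1}Z_i^TZ_i$, where $Z$ is an $(N-v)\times\dim T_0$ standard Gaussian matrix and $Z_i$ consists of its first $\dim T_i$ rows. Now apply (3.3) to $Z$ and $Z_i$.

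For (3.11), condition on $G|_{T_0}$. Compose the maps $G|_{T_i}$, $i\ge1$, with independent uniform rotations that fix $GT_0$ pointwise. This preserves the law of $G$. It also preserves the Gram matrix of $G$ on each $T_0\oplus T_i$, hence each $H_{ii}$ and each $y_i$. The vectors $h_i$ are rotated independently, so the nonzero ones have independent uniform directions in $(GT_0)^\perp$. Represent these directions by normalized Gaussian vectors and apply (3.3).

We have used (3.3) at most $2t+3$ times, which gives the stated probability.

Now let $y=\sum_i\alpha_iPy_i$ satisfy $\|Gy\|=1$, and put $\xi=\sum_i\alpha_i\xi_i$ and $g=\sum_i\alpha_ig_i$. Then

$$1=\|G\xi+g\|^2+\Big\|\sum_i\alpha_ih_i\Big\|^2.\tag{3.12}$$

Since $G\eta_i\in GT_i$, we have $\|g_i\|^2\le\|B_i\|(\|g_i\|^2+\|h_i\|^2)$. Therefore

$$\|g_i\|^2\le\Big(\frac{p_i}{1-p_i}+O(\delta)\Big)\|h_i\|^2.\tag{3.13}$$

Apply the Cauchy–Schwarz inequality to $\|G\xi\|\le\|G\xi+g\|+\sum_i|\alpha_i|\|g_i\|$. By (3.11)–(3.13),

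$$\|G\xi\|^2\le1+\sum_i\frac{p_i}{1-p_i}+O(\delta)\le\Lambda+O(\delta),\qquad\Lambda=1+\frac\rho{1-\rho\theta}.\tag{3.14}$$

As $r^Ty=r^T\xi$, inequality (3.9) gives $(r^Ty)^2\le(\Lambda+O(\delta))\|r\|^2/N$. By (2.6) and (3.8),

$$e(V')\ge\big(1-(1-\rho)\Lambda-O(\delta)\big)e(V).\tag{3.15}$$

The first assertion follows because $1-(1-\rho)\Lambda=\rho\phi(\theta)$.

Now let the method be linear. A round of products is covered by Lemma 3.3 with $\theta'=0$, since $\rho\ge\phi(1/t)^2/\rho$.

In a round of unconstrained solves, $\eta^THy_i=-\eta^Tc=0$ for all $\eta\in T_i$. Also $K\eta=0$, because $\eta\perp HV$. Hence $GPy_i\perp GT_i$, that is, $G\eta_i=-\Pi_iG\xi_i$, and so $g_i=-B_iG\xi_i$.

All $p_i$ now equal $p=\rho/t$. By (3.11)–(3.13) we have $\sum_i|\alpha_i|\|g_i\|=O(1)$. Then (3.10) gives $\sum_i|\alpha_i|\|G\xi_i\|=O(1)$ and $\|g+pG\xi\|=O(\delta)$. Using $\|g\|^2\le t\sum_i\alpha_i^2\|g_i\|^2$ in (3.11)–(3.13), we obtain

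$$1\ge\|G\xi+g\|^2+\frac{1-p}{pt}\|g\|^2-O(\delta)\ge\Big((1-p)^2+\frac{p(1-p)}t\Big)\|G\xi\|^2-O(\delta).$$

Thus (3.15) holds with $\Lambda^{-1}=(1-\rho\theta)(1-\rho\theta+\rho\theta^2)$, where $\theta=1/t$. For this value,

$$1-(1-\rho)\Lambda=\phi(\theta)\,\frac{1-\theta+\rho\theta^2}{1-\rho\theta+\rho\theta^2}\ge\phi(\theta)\,\frac{1-\theta}{1-\rho\theta}=\frac{\phi(\theta)^2}\rho.\qquad∎$$

**Theorem 3.5.** *Suppose that $\kappa\ge2$, $\Omega=[-1,1]^n$, $\|b\|=1$, and that $n$ exceeds a certain fixed polynomial in $k,t,\kappa,1/(1-\theta)$. For every randomized method of the form of Algorithm B, there is a matrix $I\preceq H\preceq\kappa I$ for which* (1.4) *holds with probability at least $0.99$, where*

(a) *$\gamma=1+1/(1-\theta)$ in general;*

(b) *$\gamma=(t+1)/(t-1)$ if the method is linear;*

(c) *$\gamma=1/(1-\theta)$ if each round is replaced by one minimization of $f$ over an arbitrarily chosen affine subspace of dimension at most $\theta n$, which returns the minimizer and its product with $H$.*

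*Proof.* Fix the seed and draw $H$ from (2.2). By (3.2) with $h=\delta\sqrt n$, the singular values of $X$ lie between $\sqrt N(1-\sqrt\rho)$ and $\sqrt N(1+\sqrt\rho)$, except with probability $2e^{-\delta^2n/2}$. After division by $N(1-\sqrt\rho)^2$, the spectrum of $H$ then lies in $[1,\kappa]$.

In cases (a) and (b), apply Lemma 3.4 to every round. In case (c), a round is a probe in which one variable is fixed at $1$ and the others are free. Its vector $y$ lies in a known subspace of dimension at most $\theta n+1$, so Lemma 3.3 applies, with $\sigma=\phi(\theta)$. In each case $1/\sigma=O(1)$, and $\sigma\ge\rho^\gamma$ by (3.7).

The output $x$ is determined by the final history, and $\|x-x^*\|_H^2\ge e(V+\operatorname{span}\{x\})$. Lemma 3.3 with $\theta'=0$ accounts for this last step by a factor $\rho-O(\delta)$.

Choose $\delta$ so that each of the $k+1$ error terms reduces its factor by a fraction at most $1/(2k+2)$. This is possible with $1/\delta=O(k)$. The product of the factors is then at least $\frac12\rho^{\gamma k+1}$.

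By Lemma 3.2, applied conditionally on the history before each step, the total probability of failure is at most

$$2e^{-\delta^2n/2}+(k+1)\sqrt{7t}\,\exp\Big(\frac{q^2\sqrt\kappa}2-\frac{\delta^2n}4\Big).$$

This is below $0.01$ once $n$ exceeds a polynomial of the stated kind. The estimate holds for every seed, so Fubini's theorem gives a single matrix with the required property. ∎

For two blocks, (1.2) always holds: changing the sign of one block transforms $H$ into $H_1-H_2$. For more blocks, we embed the example in a larger matrix.

**Theorem 3.6.** *Suppose that $\kappa\ge2$, $\Omega=[-1,1]^n$, and that $n$ exceeds a certain fixed polynomial in $k,t,\kappa$. In each of the following cases, for every randomized method of the form of Algorithm B there are a unit vector $b$ and a matrix $I\preceq H\preceq\kappa I$ for which* (1.4) *holds with probability at least $0.99$.*

(a) *If $\theta\le1/3$ and $n$ is even, one can take $\gamma=15$ and require* (1.2) *for every partition into runs of at most $n/2$ consecutive variables.*

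(b) *If $\theta\le1/100$ and $100$ divides $n$, one can take $\gamma=400$ and require* (1.2) *for every partition into blocks of size at most $n/100$.*

*Proof.* We need an $n\times d$ matrix $Q$ with orthonormal columns such that $\|Q_J\|^2\le1/2$ for every block $J$ named in the statement. Here $Q_J$ consists of the rows indexed by $J$.

In case (a), take $d=n/2$ and $Q=2^{-1/2}(I,\ I)^T$. No such run contains both $j$ and $j+d$, so $Q_JQ_J^T=I/2$.

In case (b), take $d=n/50$ and $Q=Z(Z^TZ)^{-1/2}$, with $Z$ standard Gaussian. There are at most $(100e)^{n/100}\le e^{0.057n}$ sets $J$ of size $n/100$. By (3.2) with $h=0.34\sqrt n$, all of them satisfy $\|Z_J\|\le0.59\sqrt n$ with probability tending to one. The smallest singular value of $Z$ is at least $0.85\sqrt n$ with probability tending to one. Since $(0.59/0.85)^2<1/2$, a suitable $Q$ exists. We fix it.

For a $d\times d$ matrix $I\preceq A\preceq\kappa I$ and a unit vector $b_0$, put

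$$H=\kappa I-Q(\kappa I-A)Q^T,\qquad b=Qb_0.$$

Then $I\preceq H\preceq\kappa I$. For the partitions in question, $H_1\succeq\frac{\kappa+1}2I$, and hence $H_1-H_2=2H_1-H\succeq I$. Moreover,

$$\|x-x^*\|_H^2\ge\|Q^Tx+A^{-1}b_0\|_A^2,$$

with equality at $x=0$.

A subproblem on any block $J$ is a probe of $A$, with $E=Q_J^T$ and $C=\kappa(I-Q_JQ_J^T)$. The answer to this probe determines $Hy_i$.

Put $\theta_0=1/3$ in case (a) and $\theta_0=1/100$ in case (b). In each round, merge the blocks into groups of at most $\theta_0n$ variables until no two groups can be merged. Any two groups then contain more than $\theta_0n$ variables together, so there are at most $5$ groups in case (a) and at most $199$ in case (b).

Reveal the answers group by group. The vectors $Ez$ of a group lie in a known subspace of $R^d$, of dimension at most $2d/3$ in case (a) and $d/2$ in case (b). By Lemma 3.3, a group contributes a factor at least $\phi(2/3)-O(\delta)$ or $\phi(1/2)-O(\delta)$, respectively. By (3.7), $\phi(2/3)\ge\rho^3$ and $\phi(1/2)\ge\rho^2$. The proof of Theorem 3.5, applied to $A$ with groups in place of rounds, now gives the result. ∎

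**Corollary 3.7.** *Suppose that $\kappa\ge2$, $0<\varepsilon\le10^{-4}$, $t\ge2$, and that $n$ is a multiple of $2t$ exceeding a fixed polynomial in $t,\kappa,\ln(1/\varepsilon)$. Consider methods of the form of Algorithm B with $t$ equal blocks. The optimal worst-case number of rounds needed to reduce $f(0)-f(x^*)$ by the factor $\varepsilon$, with probability at least $1/2$, is*

$$\Theta\big(\sqrt\kappa\,\ln(1/\varepsilon)\big),$$

*with absolute constants. This remains true if* (1.2) *is known to hold for the partition into $t$ consecutive equal blocks.*

*Proof.* Use Theorem 3.5(a) if $t=2$ and Theorem 3.6(a) if $t\ge3$. By (1.4), it is necessary that

$$k\ge\frac1\gamma\Big(\frac{\ln(1/(2\varepsilon))}{\ln(1/\rho)}-1\Big).\tag{3.16}$$

Since $\varepsilon\le\rho^2/4$ and $\ln(1/\rho)\le4/(\sqrt\kappa-1)$, the right side is at least $(\sqrt\kappa-1)\ln(1/\varepsilon)/(8\gamma)$.

Conversely, the accelerated projected gradient method uses one product per step. For any box, it has relative error at most $2(1-\kappa^{-1/2})^k$ after $k$ steps [3, Section 10.7.7]. ∎

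Table 1 evaluates (3.16) with the constants of Theorem 3.5, for $\theta=1/t$, $\kappa=10^4$, $\varepsilon=10^{-6}$ and sufficiently large $n$. By (1.3), conjugate gradients solve the same problems in at most $381$ rounds.

**Table 1.** Lower bounds on the number of rounds.

| $t$ | 2 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Linear methods | 110 | 219 | 268 | 296 | 321 |
| Arbitrary boxes | 110 | 146 | 155 | 160 | 163 |

The restriction on access to $H$ is essential, because a method that could read its diagonal blocks would learn all of $H$ from a number of partitions depending only on $t$. Our examples are not required to be M-matrices, and we claim no bound for that subclass. For fixed $t$, the best exponent $\gamma$ for linear methods lies between $1$ and $(t+1)/(t-1)$; its exact value is left open.

## References

[1] Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, *Advances in Neural Information Processing Systems*, **28** (2015).

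[2] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[3] A. Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, *Proc. Conference on Learning Theory*, 2020.

[5] Z. Chen, L. Luo, Z. Zhang, Communication lower bounds for distributed convex optimization: partition data on features, *Proc. AAAI*, 2017.

[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, *Proc. FOCS*, 2023.

[7] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[8] P. Deift, T. Trogdon, The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic, *Quart. Appl. Math.*, **79** (2021), 125–161.

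[9] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, preprint, 2026.

[10] M. Dereziński, D. LeJeune, D. Needell, E. Rebrova, Fine-grained analysis and faster algorithms for iteratively solving linear systems, preprint, 2024.

[11] H. Federer, Geometric Measure Theory, Springer, New York, 1969.

[12] R. Hannah, F. Feng, W. Yin, A2BCD: an asynchronous accelerated block coordinate descent algorithm with optimal complexity, arXiv:1803.05578.

[13] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.

[14] M. Simchowitz, On the randomized complexity of minimizing a convex quadratic function, preprint, 2018.

[15] S. Tu, S. Venkataraman, A.C. Wilson, A. Gittens, M.I. Jordan, B. Recht, Breaking locality accelerates block Gauss–Seidel, arXiv:1701.03863.

[16] Z.-L. Wei, Subspace search method for quadratic programming with box constraints, *J. Comput. Math.*, **17** (1999), 307–314.
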